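\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]

\title{The Noisy Power Method Without the Projected-Noise Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Du, Wang and Yu showed that the noisy power method with $p$ columns recovers the top $k$ eigenvectors of a $d\times d$ matrix to accuracy $\epsilon$ under two conditions. The noise must have norm $O(\epsilon\Delta)$, where $\Delta=\sigma_k-\sigma_{q+1}$, and its projection on the top $q$ eigenvectors must be smaller by a further factor of at least $\sqrt{d/p}$. We show that the second condition is unnecessary when $p\ge Cq$ and the noise does not see the current basis. The noise may depend on the input, on all earlier iterations and on the current subspace. In this model the single condition $\norm{G_\ell}=O(\epsilon\sqrt{\sigma_k\Delta})$ suffices for every $\epsilon=O(1/\sqrt{\log d})$, and this threshold is optimal up to a constant. The proof builds a supermartingale from a quadratic form and a determinant. A second theorem holds for all $p\ge q$. It contains the earlier subspace guarantee and also admits perturbations of the matrix that are independent of the start, with no condition on their projection.
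\end{abstract}

\section{Introduction}

Principal component analysis (PCA) asks for the top $k$ eigenvectors $U_k$ of a positive semi-definite matrix $A\in\R^{d\times d}$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. Under constraints on privacy, memory or communication, products with $A$ are often available only approximately. The \emph{noisy power method} models this situation. It takes an orthonormal basis $X_0$ of a standard Gaussian matrix $G_0\in\R^{d\times p}$ and repeats two steps for $\ell=1,\dots,L$:
\begin{enumerate}
\item \textbf{Noisy product}: $Y_\ell=AX_{\ell-1}+G_\ell$.
\item \textbf{Orthonormalization}: $Y_\ell=X_\ell R_\ell$, where $X_\ell$ has $p$ orthonormal columns.
\end{enumerate}

Hardt and Price \cite{HP} analyzed the method in terms of the gap $\sigma_k-\sigma_{k+1}$. Balcan, Du, Wang and Yu \cite{BDWY} replaced this gap by $\Delta=\sigma_k-\sigma_{q+1}$ for any $k\le q\le p$. Both results bound the norm of the noise and, separately, its projection on the leading eigenvectors. The projected bound carries a factor of at most $\sqrt{p/d}$, which is the overlap of a random start with a fixed direction. If only the size of the noise is known, the guaranteed tolerance therefore decays polynomially in $d$. The two conjectures in \cite{HP} retain this factor.

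Later work added momentum \cite{XL,Xu}. Agui\'e, Even and Massouli\'e \cite{AEM} recently obtained the accelerated rate under the two Hardt--Price conditions, and showed that neither can be relaxed against an adversary who sees the iterate. Bienstock, Jeong, Shukla and Yun \cite{BJSY} do avoid the projected condition in streaming PCA with drift. Their noise has the special form $E_\ell X_{\ell-1}$, and their argument uses $p=k$ and a consecutive gap. We ask how much an adversary must know before the projected condition becomes necessary.

\subsection{Our contributions}

\paragraph{One noise condition, with the optimal threshold}
We call noise \emph{basis-blind} if, given the past, its law is invariant under rotations of the $p$ columns. Any error becomes basis-blind if the algorithm multiplies by a fresh random basis of its subspace and the error is chosen without seeing that basis. For such noise and $p\ge Cq$, Theorem~\ref{thm:main} removes the projected condition and raises the bound on the norm from $\epsilon\Delta$ to $\epsilon\sqrt{\sigma_k\Delta}$. It also removes the dependence of the admissible $\epsilon$ on $\sigma_q/\sigma_k$. Proposition~\ref{prop:lower} shows that the threshold is sharp, and that mean-zero noise does not enjoy the same guarantee.

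\paragraph{Perturbations independent of the start}
Theorem~\ref{thm:linear} treats noise $E_\ell X_{\ell-1}+G'_\ell$, where the $E_\ell$ are independent of $G_0$ and $G'_\ell$ is fully adversarial. Only $G'_\ell$ is subject to a projected condition. The case $E_\ell=0$ recovers the subspace guarantee of \cite{BDWY}. The case $G'_\ell=0$ extends the phenomenon found in \cite{BJSY} to the gap $\sigma_k-\sigma_{p+1}$.

\paragraph{Applications}
We derive a gap-independent bound with no projected condition. We also improve the error bound for the distributed private PCA algorithm of \cite{BDWY} by the factor $\sqrt{\sigma_k/\Delta}$.

\paragraph{Proof techniques}
In our setting one step of noise can be far larger than the overlap of the iterate with the leading eigenvectors, so it is not a small perturbation. The guiding fact is that an isotropic random walk in three or more dimensions cannot be steered to the origin by choosing its step lengths, because a negative power of the distance is superharmonic. Lemma~\ref{lem:noise} is a matrix version of this fact, and oversampling supplies the dimensions that it needs.

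Several ingredients come from earlier work. Superharmonic powers of Gram determinants appear in shrinkage estimation \cite{MK}. The comparison of Haar and Gaussian matrices is classical; see \cite{Tropp}. Analyses of Oja's algorithm \cite{JJKNS,AL} exploit cancellation of centered noise over time, and \cite{AL} separates an escape phase from a local phase. Ene and Nguyen \cite{EN} use a potential and a martingale argument for a private single-vector iteration. Our local phase follows $k$ columns of a larger tangent matrix, as in \cite{BDWY}. Theorem~\ref{thm:linear} combines the Lyapunov--Perron construction of stable manifolds with the view, used in \cite{JJKNS,BJSY}, of a whole run as one matrix applied to the start.

\subsection{Setup}

Throughout, $1\le k\le q\le p\le d$, $q<d$, and
\[
\Delta=\sigma_k-\sigma_{q+1}>0,\qquad \gamma=\Delta/\sigma_k,\qquad P_\ell^\perp=I-X_\ell X_\ell^\top .
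\]
The matrix $U_j$ holds the top $j$ eigenvectors, and $A_j=AU_jU_j^\top$. We write $\norm{\cdot}$ for the spectral norm and $\norm{\cdot}_F$ for the Frobenius norm. The letters $c$ and $C$ denote small and large positive absolute constants, which we do not optimize. If $Y_\ell$ is rank deficient, $X_\ell$ may be any orthonormal matrix whose range contains that of $Y_\ell$. The past is described by a filtration $(\cF_\ell)$ to which $(X_\ell)$ and $(G_\ell)$ are adapted. In proofs we use the eigenbasis, so that $A$ is diagonal.

\section{An analysis without the projected-noise condition}

We first recall the subspace guarantee that we improve.

\begin{thm}[\cite{BDWY}]\label{thm:old}
Let $\alpha=\frac{\sqrt p-\sqrt{q-1}}{\tau\sqrt d}$ and
$\epsilon=O\big(\frac{\sigma_q}{\sigma_k}\min\{\frac1{\log(\sigma_k/\sigma_q)},\frac1{\log(\tau d)}\}\big)$. Assume that for all $\ell$,
\[
\norm{G_\ell}=O(\epsilon\Delta)\qquad\text{and}\qquad\norm{U_q^\top G_\ell}=O(\alpha\epsilon\Delta).
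\]
Then $L=\Theta(\gamma^{-1}\log(\tau d/\epsilon))$ iterations give $\norm{P_L^\perp U_k}\le\epsilon$ with probability at least $1-\tau^{-\Omega(p+1-q)}-e^{-\Omega(d)}$.
\end{thm}

\begin{defn}
The noise is \emph{basis-blind} if, for every $\ell\ge1$ and every fixed orthogonal $O\in\R^{p\times p}$, the matrices $G_\ell O$ and $G_\ell$ have the same conditional law given $\cF_{\ell-1}$.
\end{defn}

No isotropy in $\R^d$ is assumed, so all of the noise may lie in the leading eigenspace. The definition covers two basic situations.
\begin{itemize}
\item \emph{Gaussian noise with adaptive covariance.} The columns of $G_\ell$ are independent centered Gaussians, with a common covariance that is any function of the past.
\item \emph{Arbitrary errors and a random basis.} The algorithm draws a fresh Haar orthogonal matrix $O_\ell$, submits $X_{\ell-1}O_\ell^\top$, and receives $AX_{\ell-1}O_\ell^\top+F_\ell$. Multiplying the answer by $O_\ell$ gives $G_\ell=F_\ell O_\ell$. The error $F_\ell$ may depend on $A$ and on the whole past, including $X_{\ell-1}$, provided it is conditionally independent of $O_\ell$. In particular, every fixed sequence of errors is allowed. The rotations cost $O(dp^2)$ operations, as does the QR step.
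\end{itemize}

\begin{thm}[Basis-blind noise]\label{thm:main}
Let $p\ge Cq$, $\epsilon\in(0,1)$ and $L\ge C\gamma^{-1}\log\frac{2d}{p\epsilon}$. Assume that the noise is basis-blind and that for all $\ell$,
\begin{equation}\label{eq:cond}
\norm{G_\ell}\le c\min\Big\{\epsilon\sqrt{\sigma_k\Delta},\ \frac{\sigma_k}{\sqrt L}\Big\}.
\end{equation}
Then $\norm{P_L^\perp A_k}\le\epsilon\sigma_k$ with probability at least $1-e^{-cp}$. On this event,
\[
\norm{P_L^\perp U_k}\le\epsilon,\qquad
\norm{P_L^\perp A}^2\le\sigma_{k+1}^2+\epsilon^2\sigma_k^2,\qquad
\norm{P_L^\perp A}_F^2\le\norm{A-A_k}_F^2+k\epsilon^2\sigma_k^2 .
\]
If \eqref{eq:cond} holds only outside an event of probability $\delta$, the failure probability grows by at most $\delta$.
\end{thm}

\paragraph{Discussion}
Take $L$ of the smallest permitted order. The second term in \eqref{eq:cond} is then inactive, up to constants, whenever $\epsilon=O(1/\sqrt{\log(2d/p)})$. This range includes every $\epsilon$ allowed in Theorem~\ref{thm:old}. For noise of unknown direction, the tolerance thus rises from at most $\epsilon\Delta\sqrt{p/d}$ to $\epsilon\sqrt{\sigma_k\Delta}$, with no increase in the order of the iteration count. The price is basis-blindness and a constant factor of oversampling. Our low-rank approximation bounds are additive.\footnote{The February 2016 version of \cite{BDWY} also states a bound $(1+\epsilon)\norm{A-A_k}$. That form cannot hold in general, since for $A$ of rank $k$ it would force zero error under nonzero noise.}

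The following proposition shows that the threshold is optimal and that some restriction on the noise is unavoidable. Its proof is in Appendix~\ref{app:lower}. Part (b) is the gap-cancelling construction also used in \cite{AEM}.

\begin{prop}\label{prop:lower}
Let $d\ge2p+k$ and $A=\diag(\sigma_kI_k,(\sigma_k-\Delta)I_{d-k})$ with $0<\Delta<\sigma_k$.
\begin{enumerate}
\item[(a)] For $\epsilon\le1/2$ there is basis-blind noise of norm $2\epsilon\sqrt{\sigma_k\Delta}$ such that, almost surely, $\norm{P_L^\perp U_k}>\epsilon$ for all $L\ge1/\gamma$.
\item[(b)] There is noise of norm $\Delta\norm{U_k^\top X_0}$ under which $\ran X_\ell$ never moves.
\item[(c)] There is noise with conditional mean zero and norm at most $\sigma_k\norm{U_k^\top X_0}$ such that, with probability $1/2$, $\norm{P_L^\perp U_k}=1$ for all $L\ge1$. For $p=1$ this noise is basis-blind.
\end{enumerate}
\end{prop}

Typically $\norm{U_k^\top X_0}=O(\sqrt{p/d})$. Hence blindness cannot be dropped or replaced by a mean-zero assumption, and Theorem~\ref{thm:main} fails for $p=q=1$.

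\paragraph{Example: noise aligned with a power-law signal}
Let $\sigma_j=j^{-a}$ for a fixed $a>1$, and take $q=2k$ and $p=\Theta(k)$. Suppose that the noise is basis-blind and lies in $\ran U_q$. Theorem~\ref{thm:old} requires $\norm{G_\ell}=O(\epsilon k^{-a}\sqrt{k/d})$. Theorem~\ref{thm:main} allows $\norm{G_\ell}=O(\epsilon k^{-a})$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Rescale so that $\sigma_k=1$. The proof uses only the inequalities
\begin{equation}\label{eq:normal}
\sigma_k\ge1,\qquad\sigma_{q+1}\le1-\gamma,\qquad0<\gamma\le1 .
\end{equation}
Let $r$ and $s$ count the eigenvalues larger than $1-\gamma/2$ and $1-\gamma/4$, respectively. Put $m=\lfloor p/C_0\rfloor$ for a large absolute constant $C_0$. Since $p\ge Cq$, we have $k\le s\le r\le q\le m$. Let $\eta>0$ be a deterministic bound on all $\norm{G_\ell}$, $\ell\ge1$.

Suppose that $Y$ has $p$ columns and that its first $r$ rows form a matrix $T$ of rank $r$. Define the symmetric $r\times r$ matrix $W(Y)$ by
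\begin{equation}\label{eq:W}
x^\top W(Y)x=\min\{\norm{Yz}^2:\ Tz=x\}.
\end{equation}
Then $W(Y)\succeq I$. Enlarging $\ran Y$, or deleting rows other than the first $r$, can only decrease $W(Y)$. If $Y$ is orthonormal, then $W(Y)=(TT^\top)^{-1}$, and the eigenvalues of $W(Y)-I$ are the squared tangents of the principal angles to $U_r$.

Noise can increase $x^\top Wx$. Our key lemma shows that, on average, a decrease of $\det W$ pays for this increase. It assumes no relation between the size of the noise and the singular values of $T$.

\begin{lem}\label{lem:noise}
Let $X$ have $p$ orthonormal columns, with its first $r$ rows of rank $r$. Let $F$ be a fixed matrix of the same shape with $\norm F\le\eta\le1$, and let $O$ be Haar orthogonal. Put $W=W(X)$. Then $W'=W(X+FO)$ is almost surely defined, and for all $x\in\R^r$,
\[
\E\big[(x^\top W'x)^m\det W'\big]\le e^{105m\eta^2}(x^\top Wx)^m\det W .
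\]
\end{lem}

Multiplication by $A$ does not increase $\det W$, and it contracts the leading $s\times s$ block of $W-I$. Together with Lemma~\ref{lem:noise}, this brings the iterate to a constant angle from $U_s$. Call $X$ \emph{warm} if $\ran X\supseteq\ran\binom{I_s}{H}$ for some $H$ with $\norm H\le4$.

\begin{lem}\label{lem:escape}
Assume basis-blind noise, $\eta^2\le c\gamma$ and $L\ge C\gamma^{-1}\log(2d/p)$. There is a stopping time $t$ such that $X_t$ is warm when $t<\infty$, and $\Pr[t>L/2]\le e^{-2m}$.
\end{lem}

From a warm iterate the noise is a small perturbation, and its contributions add in squares.

\begin{lem}\label{lem:local}
Run $n\ge1$ iterations from a fixed warm matrix, with basis-blind noise and $n\eta^2\le c$. With probability at least $1-2e^{-2m}$,
\[
\norm{P_n^\perp A_k}^2\le C\big(e^{-\gamma n/2}+\eta^2/\gamma\big).
\]
\end{lem}

Appendix~\ref{app:lemmas} proves the three lemmas.

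\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\eta=c\min\{\epsilon\sqrt\gamma,L^{-1/2}\}$, and let $t$ be given by Lemma~\ref{lem:escape}. On $\{t\le L/2\}$, condition on $\cF_t$ and apply Lemma~\ref{lem:local} with $n=L-t$. Except with total probability $3e^{-2m}\le e^{-cp}$, we obtain
\[
\norm{P_L^\perp A_k}^2\le C(e^{-\gamma L/4}+\eta^2/\gamma)\le\epsilon^2 .
\]
The bound on $\norm{P_L^\perp U_k}$ follows because the nonzero eigenvalues of $A_k$ are at least $1$. The other two bounds follow from $A^2=A_k^2+(A-A_k)^2$.

For the last assertion, replace the noise by zero from the first iteration at which \eqref{eq:cond} fails. Rotations preserve the norm, so the modified noise is still basis-blind. The two runs agree outside an event of probability $\delta$.
\end{proof}

\subsection{Perturbations independent of the start}

Noise of the form $E_\ell X_{\ell-1}$ arises when $A$ is replaced by a sampled, quantized or outdated copy. It rotates with the basis and is in general not basis-blind. The next theorem covers it, with no oversampling requirement.

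\begin{thm}\label{thm:linear}
Let $\tau\ge1$, $\alpha=\frac{\sqrt p-\sqrt{q-1}}{\tau\sqrt d}$, $\epsilon\in(0,1)$ and $L\ge C\gamma^{-1}\log\frac2{\alpha\epsilon}$. Let $G_\ell=E_\ell X_{\ell-1}+G'_\ell$, where the sequence $(E_\ell)$ is independent of $G_0$ and the $G'_\ell$ are arbitrary. Assume that $\norm{E_\ell}\le\eta_1$, $\norm{G'_\ell}\le\eta_2$ and $\norm{U_q^\top G'_\ell}\le\eta_3$ for all $\ell$, where
\[
\eta_1+\eta_2\le c\min\Big\{\epsilon\Delta,\frac{\sigma_k}L\Big\},\qquad
\eta_3+\frac{L\eta_1\eta_2}{\sigma_k}\le c\,\alpha\frac{\sigma_k}L .
\]
Then $\norm{P_L^\perp U_k}\le\epsilon$ with probability at least $1-\tau^{-(p+1-q)}-e^{-d/2}$.
\end{thm}

The parameters of Theorem~\ref{thm:old} satisfy $\epsilon\Delta=O(\sigma_k/L)$, so that theorem follows from the case $E_\ell=0$. When $G'_\ell=0$ the second condition is vacuous, even for $q=p$. The $E_\ell$ may be nonsymmetric, biased and dependent on each other. The proof is in Appendix~\ref{app:linear}.

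\subsection{A gap-independent bound}

The gap-independent theorem of \cite{BDWY} needs noise of norm $O(\epsilon^2\sigma_{k+1})$ and a projected condition. We apply the reduction used there, which goes back to \cite{MM}, to Theorem~\ref{thm:main}.

\begin{cor}
Let $p\ge Ck$, $\sigma_{k+1}>0$, $\epsilon\in(0,1)$ and $L\ge C\epsilon^{-1}\log(2d/\epsilon)$. If the noise is basis-blind and $\norm{G_\ell}\le c\,\sigma_{k+1}\min\{\epsilon,L^{-1/2}\}$, then $\norm{P_L^\perp A}\le(1+2\epsilon)\sigma_{k+1}$ with probability at least $1-e^{-cp}$.
\end{cor}

\begin{proof}
Rescale so that $(1+\epsilon)\sigma_{k+1}=1$, and let $j\le k$ count the eigenvalues that are at least $1$. The case $j=0$ is trivial. Otherwise \eqref{eq:normal} holds with $(j,k,\epsilon/(1+\epsilon))$ in place of $(k,q,\gamma)$. The proof in Section~\ref{sec:proof}, at accuracy $\sqrt\epsilon$, gives $\norm{P_L^\perp A_j}^2\le\epsilon$. Hence
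$\norm{P_L^\perp A}\le\sqrt{1+\epsilon}=(1+\epsilon)^{3/2}\sigma_{k+1}\le(1+2\epsilon)\sigma_{k+1}$.
\end{proof}

\section{Application to distributed private PCA}

In the protocol of \cite{BDWY}, the matrix $A$ is a sum of matrices held by $N$ nodes. Each node multiplies its matrix by $X_{\ell-1}$ and adds independent Gaussian noise of standard deviation $\nu\norm{X_{\ell-1}}_\infty$ to every entry. Here $\norm{\cdot}_\infty$ is the largest absolute entry, and $\nu$ is set by the privacy budget. A central node sums the results and orthonormalizes. We leave the protocol, and hence its privacy and communication guarantees, unchanged.

\begin{cor}
Let $p\ge Cq$ and $\xi>0$, and put
\[
\epsilon=\frac{C\nu\xi\sqrt{N(d+\log L)}}{\sqrt{\sigma_k\Delta}} .
\]
Assume $\epsilon<1$ and $C\log\frac{2d}{p\epsilon}\le\gamma L\le\epsilon^{-2}$. Then $\norm{P_L^\perp U_k}\le\epsilon$, except with probability at most $0.01+e^{-cp}+\Pr[\max_\ell\norm{X_\ell}_\infty>\xi]$.
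\end{cor}

\begin{proof}
The total noise is $\nu\sqrt N\norm{X_{\ell-1}}_\infty\Omega_\ell$ for a fresh standard Gaussian matrix $\Omega_\ell$, so it is basis-blind. By \eqref{eq:gauss} below, $\max_\ell\norm{\Omega_\ell}\le2\sqrt d+\sqrt{2\log(100L)}$ with probability at least $0.99$. Since $\gamma L\le\epsilon^{-2}$, the minimum in \eqref{eq:cond} is its first term. Now apply Theorem~\ref{thm:main}.
\end{proof}

The analysis in \cite{BDWY} gives $O(\nu\xi\sqrt{Nd\log L}/\Delta)$ and then bounds $\xi$ through the coherence of $A$. For the same $\xi$, our bound is smaller by a factor of order at least $\sqrt{\sigma_k/\Delta}$.

\section{Conclusions and Future Work}

With a constant factor of oversampling, the projected-noise condition is needed only against noise that can see the current basis. For basis-blind noise and $\epsilon=O(1/\sqrt{\log d})$, the worst-case tolerance of the noisy power method is $\Theta(\epsilon\sqrt{\sigma_k\Delta})$.

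We do not know whether the term $\sigma_k/\sqrt L$ in \eqref{eq:cond} is necessary. The constant in $p\ge Cq$ is large, and the least sufficient oversampling remains open. It would also be useful to find an analogue of Lemma~\ref{lem:noise} for iterations with momentum.

\appendix

\section{Proofs of the lemmas in Section \ref{sec:proof}}\label{app:lemmas}

\subsection{Probabilistic tools}

\paragraph{Reduction to fixed errors}
Given $\cF_{\ell-1}$, the law of basis-blind noise is unchanged on multiplying by an independent Haar matrix $O$. It is therefore a mixture of laws of $FO$, with $F$ fixed and $\norm F\le\eta$. It suffices to bound conditional expectations for such $FO$.

\paragraph{Gaussian matrices}
Let $\Omega$ be an $n_1\times n_2$ standard Gaussian matrix with $n_1\le n_2$. For $u>0$,
\begin{equation}\label{eq:gauss}
\Pr\big[\norm\Omega>2\sqrt{n_2}+u\big]\le e^{-u^2/2},\qquad
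\Pr\Big[\norm{\Omega^\dagger}>\frac{eu\sqrt{n_2}}{n_2-n_1+1}\Big]\le u^{-(n_2-n_1+1)} .
\end{equation}
See \cite[Propositions 10.1, 10.3 and A.3]{HMT}; for $n_1=1$ the second bound follows from the usual chi-square lower tail. Integrating the tails gives
\begin{equation}\label{eq:mom}
\E\norm\Omega^{4m}\le(C(n_2+m))^{2m},\qquad
\E\norm{\Omega^\dagger}^{4m}\le(C/n_2)^{2m},
\end{equation}
where the second bound assumes $n_1\le m\le n_2/16$.

\paragraph{Spherical averages}
For an $n\times n$ matrix $B\succeq0$ with $n\le m$, put
\[
\phi(B)=\big(\E_x(x^\top Bx)^m\big)^{1/m},
\]
where $x$ is uniform on the unit sphere. This is a nondecreasing function of the eigenvalues of $B$. Since $\E x_1^{2m}=\prod_{i=0}^{m-1}\frac{2i+1}{n+2i}\ge m!/(3m)^m\ge(3e)^{-m}$,
\begin{equation}\label{eq:phi}
\phi(B)\le\norm B\le3e\,\phi(B).
\end{equation}

\begin{lem}\label{lem:haar}
Let $O\in\R^{p\times p}$ be Haar orthogonal and let $Q$ be fixed. Let $\mathcal B$ be a linear map from $(\R^{p\times p},\norm\cdot_F)$ to a Euclidean space, with $\norm{\mathcal B}^2\le p/24$ and Hilbert--Schmidt norm $\norm{\mathcal B}_{\rm HS}$. Then
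\[
\E\exp\big(\langle Q,O\rangle+\norm{\mathcal B(O)}^2\big)\le\exp\Big(\frac{3\norm Q_F^2+6\norm{\mathcal B}_{\rm HS}^2}p\Big).
\]
\end{lem}

\begin{proof}
Write a standard Gaussian $p\times p$ matrix in polar form $\Omega=OP$. The factors are independent, $O$ is Haar, and $\E P=\kappa I$, where $\kappa$ is the mean of a uniformly chosen singular value. That singular value has second moment $p$ and fourth moment $p(2p+1)\le3p^2$. H\"older's inequality gives $\kappa^2\ge p/3$.

The integrand is convex and $\E[\Omega/\kappa\mid O]=O$. By Jensen's inequality we may replace $O$ by $\Omega/\kappa$. Cauchy--Schwarz then bounds the expectation by
\[
\exp(\norm Q_F^2/\kappa^2)\,\det(I-4\kappa^{-2}\mathcal B^*\mathcal B)^{-1/4}.
\]
Finally use $-\log(1-u)\le2u$ on $[0,1/2]$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:noise}}

\paragraph{Normalization}
Let $T$ and $F_1$ be the first $r$ rows of $X$ and $F$. Define
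\[
M=TT^\top+F_1F_1^\top,\qquad a=M^{-1/2}T,\qquad b=M^{-1/2}F_1,\qquad Z=bOa^\top+aO^\top b^\top .
\]
Then $aa^\top+bb^\top=I$ and $(a+bO)(a+bO)^\top=I+Z$. Choose orthonormal $V_a,V_b\in\R^{p\times r}$ whose ranges contain the row spaces of $a$ and $b$, and put $\theta=\norm{V_b^\top OV_a}$. Since $|v^\top Zv|\le2\theta\norm{a^\top v}\norm{b^\top v}$,
\begin{equation}\label{eq:Z}
\norm Z\le\theta\min\{1,2\norm b\}.
\end{equation}
The range of $OV_a$ is distributed as that of a $p\times r$ Gaussian matrix. Split this matrix into its $r\times r$ part $\Omega_1$ along $V_b$ and the independent $(p-r)\times r$ remainder $\Omega_2$. Then
\begin{equation}\label{eq:theta}
\theta/\sqrt{1-\theta^2}\le\norm{\Omega_1}\norm{\Omega_2^\dagger}.
\end{equation}
In particular $\theta<1$ almost surely, so $I+Z$ is invertible and $W'$ is defined.

Put $Y=X+FO$, $K=(a+bO)^\top(I+Z)^{-1}$ and $S=K^\top Y^\top YK-I$. Note that $K^\top K=(I+Z)^{-1}$. The first $r$ rows of $Y$ equal $M^{1/2}(a+bO)$, so $z=KM^{-1/2}x$ is feasible in \eqref{eq:W}. Also $W=M^{-1/2}(I-bb^\top)^{-1}M^{-1/2}$. Therefore
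\[
W'\preceq M^{-1/2}(I+S)M^{-1/2},\qquad W\succeq M^{-1/2}(I+bb^\top)M^{-1/2}.
\]
Scale $x\ne0$ so that $w=M^{-1/2}x$ is a unit vector, and set
\[
D=I+mww^\top,\qquad\beta=\tr(Dbb^\top),\qquad\Phi=(1+w^\top Sw)^m\det(I+S).
\]
We have $\norm D\le\tr D\le2m$ and $\beta\ge\norm b_F^2$. Using $1+u\ge e^{u/2}$ on $[0,1]$, we get
\[
(x^\top Wx)^m\det W\ge e^{\beta/2}/\det M,\qquad(x^\top W'x)^m\det W'\le\Phi/\det M .
\]
It remains to prove
\begin{equation}\label{eq:goal}
\E\Phi\le e^{\beta/2+105m\eta^2}.
\end{equation}

\paragraph{The event $\norm Z\le1/2$}
On this event $\norm K^2\le2$ and $K^\top K\preceq I-Z+2Z^2$. Moreover $Y^\top Y\preceq(1+\eta^2)I+J$, where $J=X^\top FO+O^\top F^\top X$ has norm at most $2\eta$. From $K-a^\top=O^\top b^\top-KZ$ we obtain, for every unit vector $v$,
\begin{align*}
v^\top(K^\top JK-aJa^\top)v
&\le5\eta\norm{(K-a^\top)v}\\
&\le\tfrac18\norm{(K-a^\top)v}^2+50\eta^2
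\le\tfrac14\norm{b^\top v}^2+\tfrac12\norm{Zv}^2+50\eta^2 .
\end{align*}
Hence $S\preceq aJa^\top-Z+\frac14bb^\top+3Z^2+52\eta^2I$. Since $\Phi\le e^{\tr(DS)}$,
\[
\Phi\le\exp\big(\beta/4+104m\eta^2+\langle Q,O\rangle+\norm{\mathcal B(O)}_F^2\big),
\]
where
\[
Q=2(aX^\top F-b)^\top Da,\qquad\mathcal B(O)=\sqrt3\,(bOa^\top+aO^\top b^\top)D^{1/2}.
\]
A map $O\mapsto B_1OB_2$ has Hilbert--Schmidt norm $\norm{B_1}_F\norm{B_2}_F$. As $\norm a,\norm b\le1$, we find
\[
\norm Q_F^2\le16m(\beta+2m\eta^2),\qquad\norm{\mathcal B}^2\le24m,\qquad
\norm{\mathcal B}_{\rm HS}^2\le6\big(\norm b_F^2\tr D+r\beta\big)\le18m\beta .
\]
For $C_0$ large, Lemma~\ref{lem:haar} now gives
\begin{equation}\label{eq:good}
\E[\Phi;\ \norm Z\le1/2]\le\exp\Big(\frac\beta4+104m\eta^2+\frac mp(156\beta+96m\eta^2)\Big)\le e^{\beta/3+105m\eta^2}.
\end{equation}

\paragraph{The event $\norm Z>1/2$}
If $\norm b\le1/4$, this event is empty by \eqref{eq:Z}, and \eqref{eq:goal} follows. Otherwise $\beta>1/16$. On the event we have $\theta>1/2$, and since $\norm Y\le2$,
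\[
\norm{I+S}\le\frac4{1-\theta}\le\frac{24\,\theta^2}{1-\theta^2}.
\]
The right side exceeds $1$, and $m+r\le2m$. By \eqref{eq:theta} and \eqref{eq:mom},
\[
\E[\Phi;\ \norm Z>1/2]\le24^{2m}\,\E\norm{\Omega_1}^{4m}\,\E\norm{\Omega_2^\dagger}^{4m}\le(Cm/p)^{2m}\le1/100
\]
for $C_0$ large. Because $e^{\beta/6}>1+1/100$, adding this to \eqref{eq:good} proves \eqref{eq:goal}. \qed

\subsection{Proof of Lemma \ref{lem:escape}}

Let $\lambda=1-\gamma/2$, $\bar A=\diag(\max\{\sigma_j,\lambda\})$ and $\Gamma=\diag(\lambda/\sigma_1,\dots,\lambda/\sigma_r)$. Write $W_\ell=W(X_\ell)$.

The matrix $\bar A^{-1}AX_{\ell-1}$ has norm at most $1$ and the same first $r$ rows as $X_{\ell-1}$. Append $p$ rows to make it an orthonormal matrix $\hat X$. Then $W(\hat X)=W_{\ell-1}$. Append $p$ zero rows to $\bar A^{-1}G_\ell$ to obtain $\hat G$, which is basis-blind and has norm at most $2\eta$. Lemma~\ref{lem:noise} applies to $W'=W(\hat X+\hat G)$. By induction, it also shows that every $W_\ell$ is almost surely defined.

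Deleting the appended rows gives $W(\bar A^{-1}Y_\ell)\preceq W'$. Rescaling the rows in \eqref{eq:W} gives $W(Y_\ell)-I=\Gamma(W(\bar A^{-1}Y_\ell)-I)\Gamma$. Consequently
\begin{equation}\label{eq:contract}
W_\ell-I\preceq\Gamma(W'-I)\Gamma .
\end{equation}
For $B\succeq0$, each ordered eigenvalue of $\Gamma B\Gamma$ is at most $\norm\Gamma^2$ times the corresponding eigenvalue of $B$. As $\norm\Gamma\le1$, we get $\det W_\ell\le\det W'$.

Let $\phi_s(W)$ denote $\phi$ of the leading $s\times s$ block of $W$. The first $s$ entries of $\Gamma$ are at most $\frac{1-\gamma/2}{1-\gamma/4}\le1-\gamma/4$. Apply the eigenvalue comparison to the leading block of \eqref{eq:contract} and use Minkowski's inequality. This gives
\[
\phi_s(W_\ell)\le(1-\gamma/4)\phi_s(W')+\gamma/4 .
\]
If $\phi_s(W_\ell)>2$, then $\phi_s(W')>2$ as well, and so $\phi_s(W_\ell)\le(1-\gamma/8)\phi_s(W')$.

Let $t$ be the first $\ell\ge0$ with $\phi_s(W_\ell)\le2$, and put
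\[
\Psi_\ell=\phi_s(W_\ell)^m\det W_\ell\cdot\mathbf 1\{t>\ell\}.
\]
Average Lemma~\ref{lem:noise} over unit vectors $x$ supported on the first $s$ coordinates. We obtain
\[
\E[\Psi_\ell\mid\cF_{\ell-1}]\le e^{-m\gamma/8+420m\eta^2}\Psi_{\ell-1}\le e^{-m\gamma/16}\Psi_{\ell-1}.
\]
Split $G_0$ into its first $r$ rows $\Omega_+$ and the remaining rows $\Omega_-$. Then $\norm{W_0}\le1+\norm{\Omega_-}^2\norm{\Omega_+^\dagger}^2$, so \eqref{eq:mom} gives $\E\Psi_0\le\E\norm{W_0}^{2m}\le(Cd/p)^{2m}$. Since $\Psi_\ell\ge1$ on $\{t>\ell\}$,
\[
\Pr[t>L/2]\le(Cd/p)^{2m}e^{-m\gamma\lfloor L/2\rfloor/16}\le e^{-2m}.
\]

By \eqref{eq:phi}, the leading $s\times s$ block of $W_t$ has norm at most $6e<17$. For $x\in\R^s$, padded with zeros, the minimizer in \eqref{eq:W} is linear in $x$. It yields a vector $\binom x{Hx}\in\ran X_t$ with $\norm{Hx}^2\le16\norm x^2$. Thus $X_t$ is warm. \qed

\subsection{Proof of Lemma \ref{lem:local}}

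Put $\mu=1-\gamma/4$. Split $A=\diag(A_+,A_-)$ and $G_\ell=\binom{G_+}{G_-}$ after row $s$, and now let $\Gamma=\mu A_+^{-1}$. Then $\norm\Gamma\le1$ and $\norm{A_-}\le\mu$. Starting from $\norm{H_0}\le4$, we construct matrices $H_\ell$ with $\ran\binom I{H_\ell}\subseteq\ran X_\ell$. We stop at the first time $t^*$ at which $\norm{H_\ell}>40$.

\paragraph{One step}
Suppose $t^*>\ell-1$. Write $H=H_{\ell-1}$ and $V=X_{\ell-1}^\top\binom IH$, so that $\norm V\le41$. Then $Y_\ell V=\binom{A_++G_+V}{A_-H+G_-V}$. Since $\eta$ is small, we may define
\[
H_\ell=H'\Gamma,\qquad H'=\mu^{-1}(A_-H+G_-V)(I+A_+^{-1}G_+V)^{-1}.
\]
Expanding the inverse gives
\[
\norm{H'-\mu^{-1}A_-H-BG_\ell V}\le C\eta^2,\qquad B=\mu^{-1}\big[-A_-HA_+^{-1},\ I\big].
\]
The matrices $B$ and $V$ are $\cF_{\ell-1}$-measurable and have norm at most $C$. Fix a unit vector $x$ and put $v=\mu^{-1}A_-Hx$, so that $\norm v\le\norm{Hx}\le40$. For an absolute constant $C_1\ge1$ and $y=\norm{Hx}^2+C_1\eta^2$,
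\[
\norm{H'x}^2\le y+2v^\top BG_\ell Vx\le y\exp(2v^\top BG_\ell Vx/y).
\]
Raise this to the power $m$ and apply Lemma~\ref{lem:haar} with $\mathcal B=0$ and $\norm Q_F^2\le Cm^2\eta^2/y$. The conditional expectation of $\norm{H'x}^{2m}$ is at most $(ye^{C\eta^2/y})^m$. As $y\ge\eta^2$, we conclude that for every fixed $x$,
\begin{equation}\label{eq:step}
\E\big[\norm{H'x}^{2m}\mid\cF_{\ell-1}\big]\le\big(\norm{H_{\ell-1}x}^2+C_2\eta^2\norm x^2\big)^m .
\end{equation}

\paragraph{The construction does not stop}
Put $\chi_\ell=\phi(H_{\ell\wedge t^*}^\top H_{\ell\wedge t^*})$. The singular values of $H'\Gamma$ are at most those of $H'$. Average \eqref{eq:step} over the sphere and apply Minkowski's inequality. This gives
\[
(\E\chi_\ell^m)^{1/m}\le(\E\chi_{\ell-1}^m)^{1/m}+C_2\eta^2 .
\]
Hence $(\E\chi_n^m)^{1/m}\le16+C_2n\eta^2\le17$. By \eqref{eq:phi} and Markov's inequality,
\[
\Pr[t^*\le n]\le(51e/40^2)^m\le e^{-2m}.
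\]

\paragraph{Accuracy}
Let $f_\ell(x)=\big(\E[\norm{H_\ell x}^{2m};\ t^*>\ell]\big)^{1/m}$. By \eqref{eq:step} and Minkowski's inequality,
\[
f_\ell(x)\le f_{\ell-1}(\Gamma x)+C_2\eta^2\norm{\Gamma x}^2 .
\]
Let $u\in\R^s$ be a unit vector supported on the first $k$ coordinates. By \eqref{eq:normal}, $\norm{\Gamma^jA_+u}\le\mu^j$ for $j\ge1$. Iterating the recursion yields
\[
f_n(A_+u)\le16\mu^{2n}+C_2\eta^2\sum_{j\ge1}\mu^{2j}\le16e^{-\gamma n/2}+4C_2\eta^2/\gamma=:\zeta .
\]
Average the $m$th power over $u$, and apply \eqref{eq:phi} and Markov's inequality once more. With probability at least $1-2e^{-2m}$, we have $t^*>n$ and $\norm{H_nA_+u}^2\le3e^3\zeta$ for all such $u$. The vector $\binom{A_+u}{H_nA_+u}$ lies in $\ran X_n$, so $\norm{P_n^\perp A_k}^2\le3e^3\zeta$. \qed

\section{Proof of Theorem \ref{thm:linear}}\label{app:linear}

Rescale so that $\sigma_k=1$. Put $B_\ell=E_\ell+G'_\ell X_{\ell-1}^\top$ and $\eta=\eta_1+\eta_2$. Then $\norm{B_\ell}\le\eta$, $\eta L\le c$ and $Y_\ell=(A+B_\ell)X_{\ell-1}$. Thus $M=(A+B_L)\cdots(A+B_1)$ satisfies $P_L^\perp MX_0=0$.

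\paragraph{A boundary value problem}
Fix $\lambda\in[1/2,1)$. Let $\Pi_+$ project on the eigenvectors with eigenvalue above $\lambda$, and let $\Pi_-=I-\Pi_+$. Given $b\in\ran\Pi_-$ and $u\in\ran\Pi_+$, we seek $v_0,\dots,v_L$ with
\[
\lambda v_\ell=(A+B_\ell)v_{\ell-1},\qquad\Pi_-v_0=b,\qquad\Pi_+v_L=u .
\]
Solve the $\Pi_-$ coordinates forward and the $\Pi_+$ coordinates backward. The problem becomes
\begin{equation}\label{eq:LP}
v_\ell=\bar v_\ell+\frac1\lambda\sum_{i=1}^{\ell}(A/\lambda)^{\ell-i}\Pi_-B_iv_{i-1}-\frac1\lambda\sum_{i=\ell+1}^{L}(A/\lambda)^{\ell-i}\Pi_+B_iv_{i-1},
\end{equation}
where $\bar v_\ell=(A/\lambda)^\ell b+(A/\lambda)^{\ell-L}u$ and negative powers act on $\ran\Pi_+$. Every power in \eqref{eq:LP} has norm at most $1$ on the space where it acts. The two sums together therefore have norm at most $2\eta\sum_{i<L}\norm{v_i}$. Since $\eta L\le c$, they define a linear map of norm at most $1/2$, for both $\max_\ell\norm{v_\ell}$ and $\sum_\ell\norm{v_\ell}$. So there is a unique solution, it is linear in $(b,u)$, and
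\begin{equation}\label{eq:LPbound}
\max_\ell\norm{v_\ell}\le2\max_\ell\norm{\bar v_\ell},\qquad\sum_\ell\norm{v_\ell}\le2\sum_\ell\norm{\bar v_\ell}.
\end{equation}

\paragraph{Slowly growing vectors}
Take $\lambda=\lambda_0=1-\gamma/2$ and $u=0$. The rank $r$ of $\Pi_+$ is at most $q$. Write $v_0=b+\Theta b$ with $\Theta b\in\ran\Pi_+$, and view $S=\Pi_+-\Theta\Pi_-$ as an $r\times d$ matrix. By \eqref{eq:LP} and \eqref{eq:LPbound}, $\norm\Theta\le4\eta L\le1$ and
\begin{equation}\label{eq:slow}
\norm{Mz}\le2\lambda_0^L\norm z\qquad\text{whenever }Sz=0 .
\end{equation}
Define $v^\circ$, $\Theta^\circ$ and $S^\circ$ in the same way with $E_\ell$ in place of $B_\ell$. Subtract the two versions of \eqref{eq:LP}, using
\[
B_iv_{i-1}-E_iv^\circ_{i-1}=E_i(v_{i-1}-v^\circ_{i-1})+G'_iX_{i-1}^\top v_{i-1}.
\]
This gives $\max_\ell\norm{v_\ell-v_\ell^\circ}\le8L\eta_2\norm b$. At $\ell=0$ only the $\Pi_+$ sum is present, so
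\[
\norm{S-S^\circ}\le2L(8L\eta_1\eta_2+2\eta_3)\le16c\alpha .
\]

The matrix $S^\circ$ is independent of $G_0$ and satisfies $S^\circ S^{\circ\top}\succeq I$. Thus $S^\circ G_0=(S^\circ S^{\circ\top})^{1/2}\Omega$ for a standard Gaussian $\Omega\in\R^{r\times p}$. Extend $\Omega$ to $q$ rows, which can only decrease its least singular value, and apply \eqref{eq:gauss}. With the probability stated in the theorem,
\[
\sigma_{\min}(S^\circ G_0)\ge\frac{p-q+1}{e\tau\sqrt p}\ge\frac{\alpha\sqrt d}e
\qquad\text{and}\qquad\norm{G_0}\le3\sqrt d .
\]
Hence $\sigma_{\min}(S^\circ X_0)\ge\alpha/9$, and $\sigma_{\min}(SX_0)\ge\alpha/18$ for $c$ small.

For any $y$, the vector $z=y-X_0(SX_0)^\dagger Sy$ satisfies $Sz=0$, $\norm z\le C\norm y/\alpha$ and $P_L^\perp My=P_L^\perp Mz$. By \eqref{eq:slow},
\[
\norm{P_L^\perp M}\le C\lambda_0^L/\alpha .
\]

\paragraph{Reaching the leading eigenvectors}
Now take $\lambda=\lambda_1=1-\gamma/4$, $b=0$ and a unit vector $u\in\ran U_k$. Then $\norm{\bar v_\ell}\le\lambda_1^{L-\ell}$, so \eqref{eq:LPbound} gives $\norm{v_0}\le2$ and $\sum_\ell\norm{v_\ell}\le8/\gamma$. By \eqref{eq:LP}, $\norm{v_L-u}\le16\eta/\gamma$. Since $v_L=\lambda_1^{-L}Mv_0$,
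\[
\norm{P_L^\perp u}\le\frac{16\eta}\gamma+\frac C\alpha\Big(\frac{\lambda_0}{\lambda_1}\Big)^L\le\frac{16\eta}\gamma+\frac C\alpha e^{-\gamma L/4}\le\epsilon .
\]
This holds for all such $u$, which proves the theorem. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Rescale so that $\sigma_k=1$. Then $A=(1-\gamma)I+\gamma U_kU_k^\top$.

(a) Let $\eta=2\epsilon\sqrt\gamma$. Choose $F_\ell$ with $p$ orthonormal columns, all orthogonal to $U_k$ and to $X_{\ell-1}$. Set $G_\ell=\eta F_\ell O_\ell$ with a fresh Haar matrix $O_\ell$. Then
\[
U_k^\top Y_\ell=U_k^\top X_{\ell-1},\qquad\norm{Y_\ell z}^2=\norm{AX_{\ell-1}z}^2+\eta^2\norm z^2 .
\]
Definition \eqref{eq:W} with $r=k$ gives, for $W_\ell=W(X_\ell)$,
\[
W_\ell-I=(1-\gamma)^2(W_{\ell-1}-I)+\eta^2W_{\ell-1}.
\]
For $L\ge1/\gamma$, the squared tangent of the largest principal angle is therefore at least
\[
\eta^2\sum_{j<L}(1-\gamma)^{2j}\ge2(1-e^{-2})\epsilon^2>\frac{\epsilon^2}{1-\epsilon^2}.
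\]
Its sine, $\norm{P_L^\perp U_k}$, thus exceeds $\epsilon$.

(b) Take $G_\ell=-\gamma U_kU_k^\top X_{\ell-1}$. Then $Y_\ell=(1-\gamma)X_{\ell-1}$.

(c) Let $u$ be the first column of $U_k$. Take $G_1=\pm uu^\top X_0$ with a fair random sign, and $G_\ell=0$ for $\ell>1$. If the sign is negative, then $u^\top Y_1=0$, and $Y_1$ almost surely has rank $p$. Since $A$ is invertible and $u$ is an eigenvector, $u^\top X_L=0$ for all $L\ge1$. For $p=1$ the orthogonal group is $\{\pm1\}$, so this noise is basis-blind. \qed

\end{document}
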